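\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[Theorem]{Remark}
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A short proof of the discrete Hopf formula in density space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the discrete Hopf formula of Chow, Li, Osher and Yin,
with its misprinted characteristic equations corrected. We maximize one
unconstrained function of the source term in the Hamilton-Jacobi scheme, and
obtain the optimal density as a gradient by the chain rule. No minimax or
Lagrange multiplier theorem is used. We assume that the terminal density has
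entries in $(0,1)$, that the Lagrangian is closed, convex and finite at zero
with a $C^1$ Hamiltonian, and that the initial cost and the negative of the
potential are finite, closed and convex on the unit cube. The formula then holds
with supergradients of the potential. It holds with gradients, as in the original
statement, when the gradient of the potential blows up at the boundary of the cube.
\end{abstract}

\section{Introduction}

Potential mean field games (MFGs) and dynamical optimal transport are control
problems whose state is a density. Their value functions solve Hamilton-Jacobi
equations in density space, which have too many variables to be put on a grid.
Chow, Li, Osher and Yin \cite{CLOY}, following \cite{CDOY}, proposed to evaluate
such a function one density at a time through a Hopf formula:
\[
U(t,\rho)=\sup_{\Phi_t}\Big\{\ip{\Phi_t}{\rho}
-\int_0^t\big(F(\rho_s)-\ip{\delta_\rho F(\rho_s)}{\rho_s}\big)\,ds
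-G^*(\Phi_0)\Big\}.
\]
Here $F$ is the interaction potential, $G$ is the initial cost, and
$(\rho_s,\Phi_s)$ is a characteristic ending at $(\rho,\Phi_t)$. Their main
theorem \cite[Theorem 3.1]{CLOY} is the version of this identity that is discrete
in space and time. Its proof applies Sion's minimax theorem, eliminates the flux,
and then differentiates through an inner minimization.

In this paper we prove the discrete formula in three short steps. We solve the
Hamilton-Jacobi scheme forward in time with an arbitrary source $a$, and put
$f(a)=\ip{\Phi^N}{\rho}$. We collect $G$ and $-F$ into one convex function $P$.
First, Young's inequality shows that $f-P^*$ is a lower bound for the value.
Second, the chain rule shows that $\nabla f$ solves the continuity equation.
Third, $f-P^*$ has a maximum point, and there $\nabla f$ is a subgradient of
$P^*$. This makes $\nabla f$ an admissible density path and turns the lower bound
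into an equality.

The proof needs a terminal density with entries in $(0,1)$, as the original
formula does, together with the convexity hypotheses of \cite{CLOY} and a $C^1$
Hamiltonian. It needs neither of their coercivity assumptions, and no second
derivatives. The printed statement cannot be taken literally, however: its
characteristic equations contain misprints, and its blow-up condition on
$\nabla F$ mentions only the corners of the cube, where the whole boundary is
needed. Examples show that a change is required in both places. We also prove a
form of the formula that needs no blow-up condition at all.

The closest earlier arguments go through convex duality. That the MFG system is
the optimality system for controlling a Hamilton-Jacobi equation by its source,
with the density as adjoint state, is due to Lasry and Lions \cite{LL}; see also
\cite{Car}, and \cite{Evans} for the adjoint method. For discrete models, Achdou,
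Camilli and Capuzzo-Dolcetta \cite{ACC} and Bonnans, Lavigne and Pfeiffer
\cite{BLP} use the Fenchel-Rockafellar theorem. An analogue of $f-P^*$ appears in
\cite[Section 4.2]{BLP}, and the source is used as a variable in the proof of
\cite[Lemma 3.8]{CLOY}; in both places this happens after duality has been
established. Deride, Hermosilla and Solla \cite{DHS} derive a method of
characteristics for discrete convex Bolza problems from perturbation duality,
following Rockafellar and Wolenski \cite{RW}. Cui and Dang \cite{CD} identify a
scheme with the same time staggering as ours with the Karush-Kuhn-Tucker system
of a convex action. Thus neither the function $f-P^*$ nor the adjoint equation is
new. Our observation is that the adjoint equation by itself proves the formula,
so that the duality theorem can be left out.

Section 2 recalls the continuous problem and explains the idea formally.
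Section 3 contains the theorem and its complete proof. Section 4 gives the two
examples, and Section 5 compares the proof with the earlier ones.

\section{Hopf formula and the adjoint equation}

This section is formal and serves only as motivation.

\subsection{The control problem}
On a torus $X$, the value $U(t,\rho)$ is the infimum of
\[
\int_0^t\Big(\int_X L(v_s)\rho_s\,dx-F(\rho_s)\Big)ds+G(\rho_0)
\]
subject to $\partial_s\rho_s+\nabla\cdot(\rho_sv_s)=0$ and $\rho_t=\rho$. With
$H=L^*$, its characteristics are the solutions of
\[
\partial_s\rho_s+\nabla\cdot\big(\rho_sD_pH(\nabla\Phi_s)\big)=0,\qquad
\partial_s\Phi_s+H(\nabla\Phi_s)+\delta_\rho F(\rho_s)=0 .
\]

\subsection{The density as a derivative}
Replace the second equation by $\partial_s\Phi_s+H(\nabla\Phi_s)=a_s$, and let
$\rho_s$ solve the first with $\rho_t=\rho$. Linearizing and integrating by parts
gives
\[
\delta\ip{\Phi_t}{\rho}=\ip{\delta\Phi_0}{\rho_0}
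+\int_0^t\ip{\delta a_s}{\rho_s}\,ds .
\]
So the density path is the derivative of $\ip{\Phi_t}{\rho}$ with respect to the
data $(\Phi_0,a)$. After discretization this is just the chain rule.

\section{Discretization and proof}

Let $(V,E)$ be the periodic grid of \cite{CLOY}, with spacing $\Delta x$ and
edges $e=(i,j)$ oriented in the positive coordinate directions. The proof works
equally on any finite oriented graph without loops. Put $Q=[0,1]^V$ and
$t=N\Delta t$. All inner products and norms are Euclidean. For
$\sigma,\phi\in\R^V$ and $m\in\R^E$, define
\[
\theta_e(\sigma)=\frac{\sigma_i+\sigma_j}{2},\qquad
(D\phi)_e=\frac{\phi_j-\phi_i}{\Delta x},\qquad
\ip{\phi}{\dv m}=-\ip{D\phi}{m}.
\]
The kinetic cost is
$\mathcal L(m,\sigma)=\sum_e\theta_e(\sigma)L\big(m_e/\theta_e(\sigma)\big)$.
A term with $\theta_e(\sigma)=0$ is $0$ if $m_e=0$, and $+\infty$ otherwise.

A path $(\sigma,m)=\big((\sigma^n)_{n=0}^N,(m^n)_{n=1}^N\big)$ is
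\emph{admissible} if every $\sigma^n$ lies in $Q$ and
\begin{equation}\label{adm}
\sigma^n-\sigma^{n-1}+\Delta t\,\dv m^n=0\quad(1\le n\le N),\qquad
\sigma^N=\rho .
\end{equation}
The value function $\tilde U(t,\rho)$ is the infimum, over admissible paths, of
\[
\mathcal C(\sigma,m)=\Delta t\sum_{n=1}^N\mathcal L(m^n,\sigma^n)+P(\sigma),
\qquad
P(\sigma)=G(\sigma^0)-\Delta t\sum_{n=1}^NF(\sigma^n).
\]
We consider the following hypotheses.
\begin{enumerate}
\item[(H1)] $L:\R\to(-\infty,\infty]$ is convex and lower semicontinuous,
$L(0)<\infty$, and $H(p)=\sup_v\{pv-L(v)\}$ is finite and $C^1$.
\item[(H2)] $-F$ and $G$ are real-valued, convex and lower semicontinuous on $Q$.
\item[(H3)] $F$ is differentiable on $(0,1)^V$, and $|\nabla F(\sigma)|\to\infty$
as $\sigma$ tends to any boundary point of $Q$.
\end{enumerate}
Under (H2), $-F$ and $G$ are bounded: below by semicontinuity, and above by their
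largest values at the corners. We extend $-F$, $G$ and $P$ by $+\infty$ outside
their cubes. Thus $G^*(\phi)=\max_{\sigma\in Q}\{\ip{\phi}{\sigma}-G(\sigma)\}$.
We write $q\in\partial F(\sigma)$ if $\sigma\in Q$ and $\sigma$ maximizes
$F-\ip{q}{\cdot}$ over $Q$.

Define the nodal Hamiltonian and the optimal flux by
\[
h(\phi)_i=\frac12\sum_{e\ni i}H\big((D\phi)_e\big),\qquad
M(\sigma,\phi)_e=\theta_e(\sigma)\,H'\big((D\phi)_e\big).
\]
For all $\sigma,\phi\in\R^V$, these satisfy
\begin{equation}\label{hM}
\ip{h(\phi)}{\sigma}=\sum_e\theta_e(\sigma)H\big((D\phi)_e\big),\qquad
\nabla_\phi\ip{h(\phi)}{\sigma}=-\dv M(\sigma,\phi).
\end{equation}
A \emph{characteristic} with terminal data $(\rho,\Phi)$ is a solution of
\begin{subequations}\label{char}
\begin{align}
&\rho^n-\rho^{n-1}+\Delta t\,\dv M(\rho^n,\Phi^{n-1})=0,\label{cont}\\
&\Phi^n-\Phi^{n-1}+\Delta t\,h(\Phi^{n-1})+\Delta t\,q^n=0,\qquad
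q^n\in\partial F(\rho^n),\label{hj}
\end{align}
\end{subequations}
for $1\le n\le N$, with $\rho^N=\rho$ and $\Phi^N=\Phi$.

\begin{Theorem}[Discrete Hopf formula]\label{thm}
Assume (H1) and (H2), and let $\rho\in(0,1)^V$.
\begin{enumerate}
\item[(i)] We have
\begin{equation}\label{hopf}
\tilde U(t,\rho)=\max\Big\{\ip{\Phi^N}{\rho}
-\Delta t\sum_{n=1}^N\big(F(\rho^n)-\ip{q^n}{\rho^n}\big)-G^*(\Phi^0)\Big\},
\end{equation}
where the maximum is over all $\Phi\in\R^V$ and all characteristics with terminal
data $(\rho,\Phi)$.
\item[(ii)] If (H3) also holds, then $q^n\in\partial F(\rho^n)$ is equivalent to
$\rho^n\in(0,1)^V$ and $q^n=\nabla F(\rho^n)$. Hence \eqref{char} and
\eqref{hopf} hold with $\nabla F(\rho^n)$ in place of $q^n$.
\end{enumerate}
\end{Theorem}

\begin{remark}[The equations in \cite{CLOY}]
Part (ii) is \cite[Theorem 3.1]{CLOY}, with the same control problem and the same
objective. System \eqref{char} is the symplectic Euler scheme for the numerical
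Hamiltonian $\ip{h(\phi)}{\sigma}+F(\sigma)$ of that paper. It corrects the
printed constraints as follows. The density equation is in divergence form. The
argument of $H$ is $(\Phi_j-\Phi_i)/\Delta x$, as in the proof of their
Lemma 3.6. Each edge at $i$ has weight $1/2$, instead of each forward edge having
weight $1/4$; see Example \ref{ex1}. Finally, their multipliers
$\Phi^1,\dots,\Phi^N$ are numbered $\Phi^0,\dots,\Phi^{N-1}$ here, as the term
$G^*(\Phi^0)$ requires. As in \cite{CLOY}, the backward step for $\Phi$ is
implicit, so all solutions are admitted in the maximum.
\end{remark}

\begin{remark}[The assumptions in \cite{CLOY}]
Their (A1) and (A3)--(A5) imply (H1) and (H2). The condition $\rho\in(0,1)^V$ is
implicit there, since the objective contains $\nabla F(\rho^N)$. We do not use
their coercivity assumptions (A2) and (A6). In fact (A6), which asks for
$|F^*|\to\infty$, is never satisfied: the Legendre transform of a bounded
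function on $Q$ is bounded on one of the rays $\pm s(1,\dots,1)$, $s\ge0$. Their
(A7) is printed for the corners of $Q$, but is used in their Lemma 3.8 to exclude
the whole boundary. This is (H3). With corners only, the gradient form is false
(Example \ref{ex2}), while part (i) still applies.
\end{remark}

We quote one textbook fact, the inversion rule for subgradients
\cite[Theorem 23.5]{Roc}. If $\psi$ is proper, convex and lower semicontinuous on
$\R^k$, then
\begin{equation}\label{inv}
x\in\partial\psi^*(y)\iff y\in\partial\psi(x)\iff
\psi(x)+\psi^*(y)=\ip{x}{y}.
\end{equation}

For $a=(a^0,\dots,a^N)\in(\R^V)^{N+1}$, define $\Phi^0,\dots,\Phi^N$ by the
explicit recursion
\begin{equation}\label{fwd}
\Phi^0=a^0,\qquad \Phi^n=\Phi^{n-1}-\Delta t\,h(\Phi^{n-1})+a^n,
\end{equation}
and put
\[
f(a)=\ip{\Phi^N}{\rho},\qquad J(a)=f(a)-P^*(a).
\]
The function $f$ is $C^1$, and $P^*$ is finite, convex and Lipschitz. The three
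lemmas below are the three steps described in the introduction.

\begin{Lemma}\label{young}
For every $a$ and every admissible $(\sigma,m)$,
\[
f(a)-\ip{a}{\sigma}+P(\sigma)\le\mathcal C(\sigma,m),
\]
with equality if $m^n=M(\sigma^n,\Phi^{n-1})$ for all $n$. In particular,
$J(a)\le\tilde U(t,\rho)$.
\end{Lemma}

\begin{proof}
Write $p=D\Phi^{n-1}$. By \eqref{adm}, \eqref{hM} and \eqref{fwd},
\[
\ip{\Phi^n}{\sigma^n}-\ip{\Phi^{n-1}}{\sigma^{n-1}}
=\ip{a^n}{\sigma^n}+\Delta t\sum_e\big(m^n_ep_e-\theta_e(\sigma^n)H(p_e)\big).
\]
By Young's inequality the last sum is at most $\mathcal L(m^n,\sigma^n)$. By
\eqref{inv} for $L$, equality holds if $m_e^n=\theta_e(\sigma^n)H'(p_e)$ on every
edge. Both statements are immediate on edges with $\theta_e(\sigma^n)=0$. Now sum
over $n$. The last assertion follows from $-P^*(a)\le P(\sigma)-\ip{a}{\sigma}$.
\end{proof}

\begin{Lemma}\label{chain}
For every $a$, the gradient $\nabla f(a)=(\rho^0,\dots,\rho^N)$ satisfies
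\eqref{cont} and $\rho^N=\rho$.
\end{Lemma}

\begin{proof}
Changing $a^n$ changes $\Phi^n$ by the same amount. So $\rho^n$ is the gradient
of $\ip{\Phi^N}{\rho}$ with respect to $\Phi^n$, with $a^{n+1},\dots,a^N$ fixed.
Hence $\rho^N=\rho$, and the chain rule and \eqref{hM} give
\[
\rho^{n-1}=\nabla_\phi\ip{\phi-\Delta t\,h(\phi)}{\rho^n}\big|_{\phi=\Phi^{n-1}}
=\rho^n+\Delta t\,\dv M(\rho^n,\Phi^{n-1}).\qedhere
\]
\end{proof}

\begin{Lemma}\label{max}
The function $J$ has a maximum point $a$, and $a\in\partial P(\nabla f(a))$.
\end{Lemma}

\begin{proof}
Let $\bar\sigma=(\rho,\dots,\rho)$. Lemma \ref{young} for the resting path
$(\bar\sigma,0)$ gives $f(a)\le\ip{a}{\bar\sigma}+C$, with $C$ independent of
$a$. A closed ball of some radius $\delta>0$ about $\bar\sigma$ lies in
$Q^{N+1}$, where $P$ is bounded. Therefore
$P^*(a)\ge\ip{a}{\bar\sigma}+\delta|a|-C'$. Thus $J(a)\le C+C'-\delta|a|$, and the
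continuous function $J$ has a maximum point $a$.

For any $b$ and $0<s\le1$, convexity and then maximality give
\[
P^*(a+b)-P^*(a)\ge\frac{P^*(a+sb)-P^*(a)}{s}\ge\frac{f(a+sb)-f(a)}{s}.
\]
Letting $s\to0$ shows that $\nabla f(a)\in\partial P^*(a)$. Apply \eqref{inv}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}]
(i) Any characteristic solves \eqref{fwd} with $a^0=\Phi^0$ and
$a^n=-\Delta t\,q^n$. Since $q^n\in\partial F(\rho^n)$,
\[
P^*(a)=G^*(\Phi^0)+\Delta t\sum_{n=1}^N\big(F(\rho^n)-\ip{q^n}{\rho^n}\big).
\]
So its objective in \eqref{hopf} equals $J(a)$, which is at most
$\tilde U(t,\rho)$ by Lemma \ref{young}.

Now take $a$ from Lemma \ref{max}, and let
$\sigma=(\rho^0,\dots,\rho^N)=\nabla f(a)$. The relation $a\in\partial P(\sigma)$
implies that every $\rho^n$ lies in $Q$, and that $q^n:=-a^n/\Delta t$ belongs to
$\partial F(\rho^n)$ for $n\ge1$. By Lemma \ref{chain} and \eqref{fwd}, we have a
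characteristic, and $\sigma$ is admissible with the fluxes
$m^n=M(\rho^n,\Phi^{n-1})$. By \eqref{inv} and the equality case of
Lemma \ref{young}, its objective is
\[
J(a)=f(a)-\ip{a}{\sigma}+P(\sigma)=\mathcal C(\sigma,m)\ge\tilde U(t,\rho).
\]

(ii) At an interior point, the only supergradient of $F$ is its gradient. It
remains to see that there is none at the boundary. This is standard
\cite[Theorem 26.1]{Roc}, and we include the argument. Suppose that $\sigma$
maximizes $g=F-\ip{q}{\cdot}$ over $Q$. Let $c$ be the center of $Q$, and let
$z=\sigma+s(c-\sigma)$ with $0<s<1$. The concave function $g$ is nonincreasing
from $\sigma$ to $c$, so $\ip{\nabla g(z)}{c-z}\le0$. Hence, for $x\in Q$,
\[
g(x)\le g(z)+\ip{\nabla g(z)}{x-z}\le g(\sigma)+\ip{\nabla g(z)}{x-c}.
\]
Minimizing the right side over $|x-c|\le1/2$ gives
$|\nabla g(z)|\le2(g(\sigma)-\inf_Qg)$. So $\nabla F(z)$ stays bounded as
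$z\to\sigma$, and by (H3) the point $\sigma$ is interior.
\end{proof}

\section{Examples}

The following examples explain why the printed statement had to be amended. They
are not used in the proof.

\begin{example}[The weight $1/4$]\label{ex1}
Let $\rho$ be a probability vector on the $d$-dimensional periodic grid, and
replace $L$ by $L+\kappa$ with $\kappa>0$. Admissible paths conserve mass, so
$\sum_e\theta_e(\sigma^n)=d$ and $\tilde U$ increases by $\kappa dt$. The
Hamiltonian becomes $H-\kappa$. In the constraints printed in \cite{CLOY}, this
adds $\kappa dn\Delta t/4$ to every entry of $\Phi^n$ and leaves $\rho^n$
unchanged. The printed supremum therefore increases by only $\kappa dt/4$, so it
cannot equal $\tilde U$ for both $L$ and $L+\kappa$.
\end{example}

\begin{example}[Blow-up at the corners is not enough]\label{ex2}
On the cycle with three vertices, take $N=2$,
$\rho=(\frac13,\frac13,\frac13)$, $L(v)=v^2/2$, $G=0$, and
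\[
F(\sigma)=-\lambda\sigma_1+\sqrt{\sigma_2(1-\sigma_2)},\qquad\lambda>0 .
\]
Then (H1) and (H2) hold, $F$ is smooth in the open cube, and $|\nabla F|$ blows up
at every corner. Admissible paths have $\sigma_1^1\ge0$, so
$\tilde U\ge\Delta t\,(\lambda/3-1)$.

Consider instead $\sigma^0=\sigma^2=\rho$ and
$\sigma^1=(-\frac15,\frac35,\frac35)$, with fixed fluxes satisfying \eqref{adm}.
Such fluxes exist because the total masses agree. This path leaves $Q$, but its
edge weights are positive, so the computation in Lemma \ref{young} applies to it.
The formula for $F$ is concave on $\R\times[0,1]\times\R$, so its tangent planes
lie above it at $\sigma^1$ as well. Consequently every solution of \eqref{char}
with $q^n=\nabla F(\rho^n)$ has objective at most the cost of this path. That
cost is $\Delta t\,\lambda(\frac13-\frac15)+C$, with $C$ independent of
$\lambda$. For large $\lambda$, the supremum in the gradient form is therefore
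strictly less than $\tilde U$.
\end{example}

\section{Discussions}

The proof uses Young's inequality, the chain rule, the existence of a maximum of
a continuous function tending to $-\infty$, and the inversion rule \eqref{inv}.
It saves work in three places.

First, no infimum is exchanged with a supremum, and no multiplier or duality
theorem is invoked, in contrast to \cite{CLOY,ACC,BLP,DHS}. The interior position
of $\rho$ enters only through the bound $J(a)\le C+C'-\delta|a|$.

Second, the primal problem is never analyzed. We do not need joint convexity or
semicontinuity of $\mathcal L$, its conjugate or subdifferential, or a bound on
the fluxes. A minimizing path comes out at the end, namely $\nabla f(a)$.

Third, the density is defined by differentiating an explicit recursion, so there
is no inner minimizer whose uniqueness or smooth dependence has to be justified.
Nor do we need concavity of $J$, or the comparison principle used in
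\cite[Lemma 4.5]{BLP}. This matters because the scheme \eqref{fwd} is in general
not monotone. The density stays in $Q$ at the maximizer simply because it is a
subgradient of $P^*$.

The argument is confined to the discrete convex problem. It does not address the
continuum formula, or the nonconvex Hamiltonians explored numerically in
\cite{CLOY}.

\end{document}
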